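# Positive curvature accelerates Riemannian conditional gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the optimal convergence rate of deterministic conditional gradient methods on manifolds of constant curvature. On the sphere of curvature $K>0$, we propose a method that minimizes an $L$-smooth geodesically convex function over an arbitrary compact geodesically convex set, with error $\mathcal O(L/(KT^2))$ after $T$ gradients and $T$ standard conditional gradient subproblems. The constant is absolute. No such dimension-free acceleration exists in Euclidean space. We also prove matching lower bounds. For sets of diameter at most $D$, with $|K|D^2<\pi^2$, the optimal error in high dimension has order $\min\{LD^2/T,\ L/(KT^2)\}$ if $K>0$, and order $LD^2/T$ if $K\le0$. Finally, we show that the rate depends on the retraction. On the same sphere, the exponential, orthographic and Cayley retractions allow acceleration, while the normalization retraction does not.

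## 1 Introduction

Conditional gradient (CG) methods [1] handle a constraint set by minimizing linear functions over it. For smooth convex problems, their error after $T$ such subproblems is $\mathcal O(1/T)$. Jaggi [2] and Lan [3] showed that this order is optimal in high-dimensional Euclidean spaces. The number of gradients can be reduced by sliding [4], but the number of subproblems cannot, even if the set has a smooth boundary [5]. Faster rates require additional structure, such as strong convexity of the set [6–9].

Weber and Sra [10] extended the CG method and its $\mathcal O(1/T)$ rate to Riemannian manifolds. Scieur et al. [11] obtained faster rates on strongly convex subsets of manifolds. Chen and Fukuda [12] proved the $\mathcal O(1/T)$ rate for composite objectives and general retractions. They also proposed a momentum variant modeled on [13], tested it on the sphere, and left the theory of acceleration open. To our knowledge, no dimension-free improvement of the order $1/T$ was known for general geodesically convex sets. The Euclidean lower bound suggests that there is none, and in other settings curvature is known to obstruct acceleration [14].

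In this paper, we show that the answer depends on the sign of the curvature. Let $\mathcal E(T)$ be the best worst-case error that a deterministic method can guarantee with $T$ subproblems, on the space of constant curvature $K$ and dimension at least $2T+1$. For $|K|D^2<\pi^2$ we prove that, up to absolute constants,

$$
\mathcal E(T)\asymp
\begin{cases}
\min\left\{\dfrac{LD^2}{T},\ \dfrac{L}{KT^2}\right\}, & K>0,\\[3mm]
\dfrac{LD^2}{T}, & K\le 0 .
\end{cases}
\tag{1}
$$

Thus every convex subset of the sphere, including every spherical polytope, admits the rate $\mathcal O(1/T^2)$. Our method differs from the momentum variant of [12]. It solves exactly the subproblem of [10], which is that of [12] without the nonsmooth term, and it does so only at feasible base points.

The upper bound rests on a quadratic growth inequality that the spherical subproblem satisfies for *every* convex set. We combine it with three known tools: the squared-gauge regularization of Abernethy et al. [7], accelerated dual averaging [15, 16], and the gnomonic chart, which Martínez-Rubio [17] used to accelerate gradient methods. The lower bounds use a resisting oracle [18] in the feasible-output model of [8]. For $K\le0$ the simplex of [2, 3] suffices, while for $K>0$ we need a different polytope.

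The paper is organized as follows. Section 2 fixes the setting. Section 3 presents the method, and Section 4 proves its convergence rate. Section 5 gives the lower bounds, and Section 6 treats other retractions and manifolds. Section 7 discusses what remains open.

## 2 Preliminaries

Let $\mathcal M^n_K$ be the $n$-dimensional sphere, Euclidean space or hyperbolic space of curvature $K$. We write $\operatorname{Log}_x=\operatorname{Exp}_x^{-1}$. Norms and inner products without a subscript are Euclidean. We consider the problem

$$
\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal X, \tag{2}
$$

with a solution $x^*$ and optimal value $f^*$, under the following assumptions.

**Assumption 1.** The set $\mathcal X\subset\mathcal M^n_K$ is compact and has diameter at most $D$. Any two of its points are joined by a unique minimizing geodesic, and this geodesic lies in $\mathcal X$.

**Assumption 2.** The function $f\colon\mathcal M_K^n\to\mathbb R$ is differentiable near $\mathcal X$, and there is $L>0$ such that
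$$
0\le f(u)-f(x)-\langle\operatorname{grad}f(x),\operatorname{Log}_xu\rangle_x\le\frac L2\operatorname{dist}^2(x,u)\qquad\forall x,u\in\mathcal X .
$$

The first inequality says that $f$ is geodesically convex on $\mathcal X$. For a base point $x\in\mathcal X$ and a vector $v\in T_x\mathcal M_K^n$, the *subproblem* is to compute

$$
p(x,v)\in\arg\min_{u\in\mathcal X}\ \langle v,\operatorname{Log}_xu\rangle_x. \tag{3}
$$

Its optimal value is denoted by $\theta(x,v)$. Taking $u=x$ shows that $\theta(x,v)\le0$.

**Definition 2.1.** A *method with $T$ subproblems* is a deterministic algorithm that is given $L$, $D$, the whole function $f$, and a point $x_{\rm in}\in\mathcal X$. It accesses $\mathcal X$ only through at most $T$ calls to (3), each of which may return any minimizer. Its base points and its output $\hat x$ must belong to $\mathcal X$. We let $\mathcal E(T)$ be the infimum, over all such methods, of the worst-case value of $f(\hat x)-f^*$ under Assumptions 1 and 2.

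Full knowledge of $f$ only strengthens the lower bounds. Our method uses values and gradients of $f$ at feasible points.

**Proposition 2.1** ([10], see also [12, Section 4]). *The iteration $x^{k+1}=\operatorname{Exp}_{x^k}\big(\frac2{k+2}\operatorname{Log}_{x^k}p(x^k,\operatorname{grad}f(x^k))\big)$, started at $x^0=x_{\rm in}$, satisfies $f(x^T)-f^*\le2LD^2/T$ for all $T\ge1$.*

In Sections 3 and 4 we work on the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$. Rescaling a sphere of curvature $K$ to the unit sphere replaces $L$ by $L/K$ and preserves the solutions of (3).

On $\mathbb S^n$, Assumption 1 implies that the cone $\mathcal C=\{tu:t\ge0,\ u\in\mathcal X\}$ is convex. For $o\in\mathcal X$, let $\mathcal S_o=\operatorname{Log}_o\mathcal X$. This set lies in the open ball of radius $\pi$ in $T_o\mathbb S^n=o^\perp$. On that ball, define $q(d)=\|d\|\cot\|d\|$, with $q(0)=1$. Since $\operatorname{Exp}_od$ is a positive multiple of $q(d)o+d$, we have

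$$
d\in\mathcal S_o\iff q(d)\,o+d\in\mathcal C\qquad(\|d\|<\pi). \tag{4}
$$

When $o$ is fixed, we write
$$
\bar d=\frac{o+d}{\|o+d\|}\qquad(d\in T_o\mathbb S^n).
$$

## 3 Accelerated Riemannian conditional gradient method

The method runs in stages. A stage keeps its base point $o$ fixed, and either decreases $f$ by $\delta/2$ or certifies that $o$ is nearly optimal. Its iterates $x^k,y^k,z^k$ lie in $T_o\mathbb S^n$. We set
$$
\kappa=\frac1{2\pi^2},\qquad \sigma=\frac{20L}{\kappa},\qquad \tau_k=\frac2{k+1}.
$$

> **Algorithm 1** One stage, with input $o\in\mathcal X$ and $\delta\in(0,L/4]$
>
> **Step 0. Initialization:** Set $c=f(o)-\delta$, $m=\lceil\sqrt{2\sigma/\delta}\,\rceil$, $x^0=z^0=v^0=0$ and $k=1$.
>
> **Step 1. Extrapolate:** Set $y^k=(1-\tau_k)x^{k-1}+\tau_kz^{k-1}$. If $f(\bar y^k)\le f(o)-\delta/2$, return $\bar y^k$.
>
> **Step 2. Accumulate the gradient:** Set
> $$w^k=\operatorname{grad}f(\bar y^k)+\big(f(\bar y^k)-c\big)\bar y^k,\qquad v^k=v^{k-1}+k\big(w^k-\langle w^k,o\rangle o\big).$$
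>
> **Step 3. Solve the subproblem and update:** Compute $d^k=\operatorname{Log}_op(o,v^k)$, and set
> $$t_k=\min\{1,-\theta(o,v^k)/\sigma\},\qquad z^k=t_kd^k,\qquad x^k=(1-\tau_k)x^{k-1}+\tau_kz^k .$$
>
> **Step 4. Check:** If $f(\bar x^k)\le f(o)-\delta/2$, return $\bar x^k$. Otherwise, if $k=m$, report *failure*. Otherwise, increase $k$ by one and go to Step 1.

> **Algorithm 2** Accelerated Riemannian CG method, with tolerance $\epsilon>0$
>
> **Step 0. Initialization:** Set $o=p(x_{\rm in},\operatorname{grad}f(x_{\rm in}))$ and $\delta=L/4$.
>
> **Step 1. Run a stage:** Run Algorithm 1. If it returns a point, replace $o$ by this point and repeat Step 1.
>
> **Step 2. Reduce the target:** If $5\delta/2\le\epsilon$, output $o$. Otherwise, halve $\delta$ and go to Step 1.

Each iteration of Algorithm 1 uses at most one subproblem, one gradient and two function values. It needs no projection onto $\mathcal X$ and no line search.

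## 4 Convergence analysis

Throughout this section, Assumptions 1 and 2 hold and $o\in\mathcal X$.

### 4.1 Analysis of the subproblem

The following lemma is the source of the acceleration. It resembles the scaling inequality for strongly convex sets [6, 11]. The factor $\|v\|$ of that inequality is replaced by $|\theta(o,v)|$, and in this form only convexity of $\mathcal X$ is needed.

**Lemma 4.1.** *Let $v\in T_o\mathbb S^n$, $d_v=\operatorname{Log}_op(o,v)$ and $\psi=-\theta(o,v)$. Then*
$$
\langle v,d-d_v\rangle\ge\kappa\,\psi\,\|d-d_v\|^2\qquad\forall d\in\mathcal S_o .
$$

*Proof.* If $\psi=0$, the claim is the optimality of $d_v$. Assume $\psi>0$, so that $r=\|d_v\|\in(0,\pi)$. The partial fraction expansion of the cotangent gives
$$
q(d)=1-h(\|d\|^2),\qquad h(s)=\sum_{j\ge1}\frac{2s}{j^2\pi^2-s}.
$$
The function $h$ is convex on $[0,\pi^2)$. Therefore
$$
\begin{aligned}
I&:=q(d_v)+\langle\nabla q(d_v),d-d_v\rangle-q(d)\\
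&\ge h'(r^2)\big(\|d\|^2-r^2-2\langle d_v,d-d_v\rangle\big)
=\frac{2r-\sin2r}{4r\sin^2r}\,\|d-d_v\|^2 .
\end{aligned}
$$
Also, $J:=q(d_v)-\langle\nabla q(d_v),d_v\rangle=r^2/\sin^2r>0$.

Fix $\eta<I/J$. For small $t\ge0$, put
$$
e_t=(1+\eta t)\big((1-t)d_v+td\big),\qquad b_t=(1+\eta t)\big((1-t)q(d_v)+tq(d)\big).
$$
By (4) and the convexity of the cone $\mathcal C$, we have $b_to+e_t\in\mathcal C$. The function $t\mapsto q(e_t)-b_t$ vanishes at $0$, where its derivative is $I-\eta J>0$. Hence $q(e_t)\ge b_t$ for small $t\ge0$.

Since $o\in\mathcal C$, it follows that $q(e_t)o+e_t\in\mathcal C$, that is, $e_t\in\mathcal S_o$. The optimality of $e_0=d_v$ now gives
$$
0\le\frac{\mathrm d}{\mathrm dt}\langle v,e_t\rangle\Big|_{t=0}=\langle v,d-d_v\rangle-\eta\psi .
$$
Letting $\eta\uparrow I/J$, we obtain
$$
\langle v,d-d_v\rangle\ge\psi\,\frac IJ\ge\psi\,\frac{2r-\sin2r}{4r^3}\,\|d-d_v\|^2 .
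$$
If $r\ge\pi/2$, the last fraction is at least $1/(2r^2)\ge\kappa$. If $r\le\pi/2$, it is at least $1/6$, because $a-\sin a\ge a^3/6-a^5/120\ge a^3/12$ on $[0,\pi]$. $\square$

Shrinking the solution of the subproblem, as in [7], now gives a strongly regularized step.

**Lemma 4.2.** *In the setting of Lemma 4.1, let $t=\min\{1,\psi/\sigma\}$ and $H(s,d)=s\langle v,d\rangle+\sigma s^2/2$. Then*
$$
H(s,d)\ge H(t,d_v)+\frac{\kappa\sigma}2\|sd-td_v\|^2\qquad\forall(s,d)\in[0,1]\times\mathcal S_o .
$$

*Proof.* The number $t$ minimizes the $\sigma$-strongly convex function $s\mapsto\sigma s^2/2-s\psi$ on $[0,1]$, and $\psi\ge\sigma t$. By Lemma 4.1,
$$
\begin{aligned}
H(s,d)&\ge\frac\sigma2s^2-s\psi+\kappa s\psi\|d-d_v\|^2\\
&\ge H(t,d_v)+\frac\sigma2(s-t)^2+\kappa\sigma st\|d-d_v\|^2 .
\end{aligned}
$$
Moreover, $\|sd-td_v\|\le\pi|s-t|+\min\{s,t\}\|d-d_v\|$, so that
$$
\tfrac12\|sd-td_v\|^2\le\pi^2(s-t)^2+st\|d-d_v\|^2 .
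$$
The claim follows from $\kappa\pi^2\le1/2$. $\square$

### 4.2 Analysis of one stage

We first show that the map $d\mapsto\bar d$ preserves feasibility and retains a fixed fraction of the possible decrease.

**Lemma 4.3.** *Let $\mathcal Z=\{d\in T_o\mathbb S^n:\|d\|\le\pi,\ o+d\in\mathcal C\}$. The following statements hold:*

1. *$\mathcal Z$ is convex and contains $\mathcal S_o$, and $\bar d\in\mathcal X$ for all $d\in\mathcal Z$.*
2. *If $d,e\in\mathcal Z$ and $\alpha=\operatorname{dist}(\bar d,\bar e)$, then $\alpha<2.53$ and $\|o+d\|(1-\cos\alpha)\le\frac12\|d-e\|^2$.*
3. *The vector $d^*=\operatorname{Log}_ox^*$ satisfies $f(\bar d^*)\le f(o)-\frac25\big(f(o)-f^*\big)$.*

*Proof.* The first statement follows from (4), since $q\le1$ and $o\in\mathcal C$.

For the second, $\operatorname{dist}(o,\bar d)=\arctan\|d\|$ gives $\alpha\le2\arctan\pi<2.53$. The law of cosines gives $\|d-e\|^2\ge2\|o+d\|\|o+e\|(1-\cos\alpha)$, and $\|o+e\|\ge1$.

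For the third, we may assume $d^*\ne0$. The point $\bar d^*$ lies on the geodesic from $o$ to $x^*$, at the fraction $\arctan\|d^*\|/\|d^*\|\ge(\arctan\pi)/\pi>2/5$ of its length. The convexity of $f$ completes the proof. $\square$

In particular, $x^k,y^k,z^k\in\mathcal Z$, so Algorithm 1 evaluates $f$ only on $\mathcal X$.

The function $d\mapsto f(\bar d)$ need not be convex. We therefore work with a weighted function and its affine models,
$$
\varphi(d)=\|o+d\|\,\big(f(\bar d)-c\big),\qquad \ell_k(d)=\langle w^k,o+d\rangle .
$$

**Lemma 4.4.** *Suppose that $f(\bar y^k)\ge c$. Let $d\in\mathcal Z$, $\alpha=\operatorname{dist}(\bar y^k,\bar d)$ and $\omega=(\sin\alpha)/\alpha$, with $\omega=1$ if $\alpha=0$. Then $1/5\le\omega\le1$, and*
$$
\ell_k(d)\le\omega\varphi(d)\le\ell_k(d)+\frac{L+f(\bar y^k)-c}{2}\,\|d-y^k\|^2. \tag{5}
$$
*In particular, $\ell_k(d)\le\max\{\varphi(d),0\}$. If also $f(\bar d)\ge c$, then*
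$$
(1-\omega)\varphi(d)\le\frac{f(\bar d)-c}2\,\|d-y^k\|^2. \tag{6}
$$

*Proof.* The bounds on $\omega$ follow from $\alpha<2.53$. Write $y=\bar y^k$ and $u=\bar d$, so that $u=(\cos\alpha)y+\omega\operatorname{Log}_yu$. Let
$$
E=f(u)-f(y)-\langle\operatorname{grad}f(y),\operatorname{Log}_yu\rangle\in[0,L\alpha^2/2].
$$
From the definition of $w^k$,
$$
\omega\big(f(u)-c\big)-\langle w^k,u\rangle=(\omega-\cos\alpha)\big(f(y)-c\big)+\omega E .
$$
On $[0,\pi)$ we have $\cos\alpha\le\omega\le1$ and $\frac\alpha2\sin\alpha\le1-\cos\alpha$. Hence the right-hand side lies between $0$ and $(L+f(y)-c)(1-\cos\alpha)$. Multiplying by $\|o+d\|$ and using Lemma 4.3 gives (5). Inequality (6) follows in the same way from $1-\omega\le1-\cos\alpha$. $\square$

The constants in (5) and (6) involve values of $f$, whose range on $\mathcal X$ is not controlled by $L$. The next proof bounds these values along the iterates.

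**Proposition 4.5.** *If Algorithm 1 reports failure, then $f(o)-f^*<5\delta/2$.*

*Proof.* In a failed run, all the values $f(\bar x^k)$ and $f(\bar y^k)$ exceed $c+\delta/2$, so Lemma 4.4 applies for every $k\le m$. Put $A_k=k(k+1)/2$ and
$$
\Phi_k(s,d)=\sum_{i=1}^ki\,\ell_i(sd)+\frac\sigma2s^2,\qquad(s,d)\in[0,1]\times\mathcal S_o .
$$
Up to an additive constant, $\Phi_k$ is the function $H$ of Lemma 4.2 with $v=v^k$. Its minimum $\Phi_k^*$ is thus attained at $(t_k,d^k)$, where we set $t_0=0$ and $d^0=0$, and
$$
\Phi_k(s,d)\ge\Phi_k^*+10L\|sd-z^k\|^2. \tag{7}
$$
Since $\ell_i(0)\le\varphi(0)=\delta$, we also have $\Phi_k^*\le A_k\delta$. We prove by induction that
$$
A_k\varphi(x^k)\le\Phi_k^*\quad\text{and}\quad f(\bar x^k)\le c+\delta\qquad(0\le k\le m). \tag{8}
$$
This is clear for $k=0$. Assume that it holds for $k-1$.

*First, we show that $f(\bar y^k)-c\le7L$.* This is immediate if $y^k=x^{k-1}$, which includes the case $k=1$. Otherwise, the updates give
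$$
y^k-x^{k-1}=\frac{k-2}{k+1}\big(x^{k-1}-x^{k-2}\big).
$$
So $\bar x^{k-2},\bar x^{k-1},\bar y^k$ lie in this order on a minimizing geodesic. Let $\alpha_1,\alpha_2>0$ be the two consecutive distances.

When $d$ moves along a line at unit speed, the speed of $\bar d$ is a constant multiple of $\|o+d\|^{-2}$. Since $1\le\|o+d\|^2\le1+\pi^2$ on $\mathcal Z$, we get $\alpha_2\le11\alpha_1$.

Let $\gamma$ be the derivative of $f$ at $\bar x^{k-1}$ in the unit direction toward $\bar y^k$. Assumption 2 and the induction hypothesis give
$$
c\le f(\bar x^{k-2})\le c+\delta-\alpha_1\gamma+\frac L2\alpha_1^2,\qquad
f(\bar y^k)\le c+\delta+\alpha_2\gamma+\frac L2\alpha_2^2 .
$$
Eliminating $\gamma$, and using $\delta\le L/4$ and $\alpha_1+\alpha_2<2.53$, we obtain
$$
f(\bar y^k)-c\le12\delta+\frac L2\alpha_2(\alpha_1+\alpha_2)\le7L .
$$

*Second, we bound $U:=\ell_k(x^k)+5L\|x^k-y^k\|^2$.* We have $x^k-y^k=\tau_k(z^k-z^{k-1})$, $A_k\tau_k=k$ and $A_k\tau_k^2\le2$. Using $\ell_k(x^{k-1})\le\varphi(x^{k-1})$, the induction hypothesis and (7), we get
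$$
\begin{aligned}
A_kU&\le A_{k-1}\ell_k(x^{k-1})+k\,\ell_k(z^k)+10L\|z^k-z^{k-1}\|^2\\
&\le\Phi_{k-1}^*+10L\|z^k-z^{k-1}\|^2+k\,\ell_k(z^k)\\
&\le\Phi_{k-1}(t_k,d^k)+k\,\ell_k(z^k)=\Phi_k^* .
\end{aligned}
$$
In particular, $U\le\delta$.

*Third, we show that $\varphi(x^k)\le U$.* By the first step and (5) with $d=x^k$,
$$
\omega\varphi(x^k)\le\ell_k(x^k)+4L\|x^k-y^k\|^2\le U\le\delta .
$$
Hence $f(\bar x^k)-c\le\varphi(x^k)\le5\delta\le2L$, and (6) gives $(1-\omega)\varphi(x^k)\le L\|x^k-y^k\|^2$. Adding this to the first inequality of the last display yields $\varphi(x^k)\le U$. Both parts of (8) follow.

Finally, suppose that $f(o)-f^*\ge5\delta/2$. Lemma 4.3 gives $f(\bar d^*)\le c$, so $\ell_i(d^*)\le0$ for all $i$. Then $\Phi_m^*\le\Phi_m(1,d^*)\le\sigma/2$, and (8) gives
$$
f(\bar x^m)-c\le\varphi(x^m)\le\frac{\sigma}{m^2}\le\frac\delta2 .
$$
This contradicts the failure of the run. $\square$

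### 4.3 Iteration complexity

**Theorem 4.6.** *Let $K>0$, and let Assumptions 1 and 2 hold on $\mathcal M_K^n$. Algorithm 2, applied after rescaling to the unit sphere, outputs $o\in\mathcal X$ with $f(o)-f^*\le\epsilon$ after at most*
$$
2400\left(1+\sqrt{\frac{L}{K\epsilon}}\right)
$$
*subproblems and as many gradients.*

*Proof.* We may assume $K=1$. The accuracy of the output follows from Proposition 4.5. By Assumption 2 and the optimality in (3), the first base point satisfies
$$
f(o)\le f(x_{\rm in})+\langle\operatorname{grad}f(x_{\rm in}),\operatorname{Log}_{x_{\rm in}}x^*\rangle+\frac{L\pi^2}2<f^*+5L .
$$
Let $\delta_j=2^{-j}L/4$. Each successful stage with target $\delta_j$ decreases $f$ by at least $\delta_j/2$. Thus at most $40$ stages, including the failed one, use $\delta_0$.

For $j\ge1$, the failure with $\delta_{j-1}$ gives $f(o)-f^*<5\delta_j$. So at most $10$ stages use $\delta_j$.

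A stage has at most $\lceil\pi\sqrt{80L/\delta_j}\,\rceil\le29\sqrt{L/\delta_j}$ iterations. Moreover, every $\delta_j$ that is used with $j\ge1$ exceeds $\epsilon/5$. Summing a geometric series, the total count is at most
$$
1+40\cdot58+\frac{290}{1-2^{-1/2}}\sqrt{\frac{5L}{\epsilon}}\le2400\left(1+\sqrt{\frac L\epsilon}\right).\qquad\square
$$

The tolerance affects only the stopping test. Hence, if this test is omitted, the base point after any $T\ge4800$ subproblems has error at most $4800^2L/(KT^2)$. We have not tried to optimize the constants.

## 5 Lower bounds

In this section, $K$ is arbitrary, $|K|D^2<\pi^2$, $T\ge1$ and $n\ge2T+1$.

### 5.1 The subproblem in projective coordinates

We identify $\{u\in\mathbb R^n:|K|\|u\|^2\le1/4\}$ with a subset of $\mathcal M_K^n$, using the gnomonic chart if $K>0$ and the Beltrami–Klein chart if $K<0$. In these coordinates, geodesics are straight segments.

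Put $B(x,u)=1+K\langle x,u\rangle$ and $\alpha=\sqrt{|K|}\operatorname{dist}(x,u)$. Then
$$
\frac{B(x,u)}{\sqrt{B(x,x)B(u,u)}}=\begin{cases}\cos\alpha,&K>0,\\ \cosh\alpha,&K<0.\end{cases} \tag{9}
$$
Let $\chi(\alpha)$ be $\alpha\cot\alpha$, $1$ or $\alpha\coth\alpha$ for $K>0$, $K=0$ or $K<0$, respectively. In coordinates,
$$
\operatorname{Log}_xu=\lambda_x(u)\,(u-x),\qquad\lambda_x(u)=\chi(\alpha)\,\frac{B(x,x)}{B(x,u)} . \tag{10}
$$
Indeed, for $K=1$ the coordinate $u$ represents $\mathbf u=(1,u)/\sqrt{B(u,u)}$, and the logarithm is $\frac{\alpha}{\sin\alpha}(\mathbf u-\cos\alpha\,\mathbf x)$. The differential of $(a_0,a)\mapsto a/a_0$ at $\mathbf x$ sends $\mathbf x$ to $0$ and $\mathbf u$ to $\sqrt{B(x,x)/B(u,u)}\,(u-x)$. Together with (9), this gives (10). The computation on the hyperboloid is the same, and other values of $K$ follow by scaling.

A call to (3) is therefore a pair $(x,a)$ with $a\in\mathbb R^n$, and it returns a maximizer over $\mathcal X$ of
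$$
G(u)=\langle a,x-u\rangle\,\lambda_x(u).
$$

### 5.2 The hard sets

Define
$$
(\eta,\rho^2)=
\begin{cases}
\left(0,\ \dfrac{D^2}{100}\right),&K\le0,\\[3mm]
\left(\dfrac1{2T},\ \min\left\{\dfrac{D^2}{100},\dfrac1{140KT}\right\}\right),&K>0,
\end{cases}
$$
and let $b_j=(T+2-j)\eta\in[0,1/2]$ for $2\le j\le T+2$. Given orthonormal vectors $e_1,\dots,e_{T+1}$, set
$$
\begin{aligned}
Q_k&=\rho\operatorname{conv}\big(\{e_1\}\cup\{e_j\pm b_je_i:1\le i<j\le k\}\big),\qquad 1\le k\le T+1,\\
Q^+&=\operatorname{conv}\big(Q_{T+1}\cup\{0\}\big).
\end{aligned}
$$
Writing $u_i=\langle u,e_i\rangle$, we have
$$
\sum_i|u_i|\le\frac{3\rho}2\ \text{ on }Q^+,\qquad\sum_iu_i\ge\frac\rho2\ \text{ on }Q_{T+1}. \tag{11}
$$
In particular, $\sqrt{|K|}\|u\|\le0.15\pi<1/2$ on $Q^+$, so these sets lie in the chart.

For $K\le0$, the sets $Q_k$ are simplices. For $K>0$, a subproblem on a simplex can return a mixture of all the unseen vertices. The decreasing coefficients $b_j$ prevent this, as the next lemma shows.

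**Lemma 5.1.** *Let $1\le k\le T$ and $x\in Q_k$, and let $a$ be orthogonal to $e_{k+1},\dots,e_{T+1}$. Then $\max_{Q^+}G=\max_{Q_{k+1}}G$.*

*Proof.* Given $u\in Q^+$, we find $\tilde u\in Q_{k+1}$ with $G(\tilde u)\ge G(u)$. If $s:=\langle a,x-u\rangle\le0$, we take $\tilde u=x$. So assume that $s>0$.

First, let $\eta=0$. The $u_i$ are nonnegative, with sum at most $\rho$. Put
$$
\tilde u=\sum_{i\le k}u_ie_i+\Big(\rho-\sum_{i\le k}u_i\Big)e_{k+1}\in Q_{k+1}.
$$
Then $\langle a,\tilde u\rangle=\langle a,u\rangle$, $\langle x,\tilde u\rangle=\langle x,u\rangle$ and $\|\tilde u\|\ge\|u\|$. By (9), replacing $u$ by $\tilde u$ does not decrease $\alpha$, whatever the sign of $K$. Since $\chi$ is nondecreasing for $K\le0$, (10) gives $G(\tilde u)\ge G(u)$.

Now let $K>0$. Write $u=(1-\mu)u'+\mu u''$, where $\mu\in[0,1]$, $u'\in Q_{k+1}$, and $u''$ is a convex combination of $0$ and the points $\rho(e_j\pm b_je_i)$ with $j\ge k+2$. Let $A=\max_{i\le k}|\langle a,e_i\rangle|$. Then $\langle a,u''\rangle\ge-\rho b_{k+2}A$.

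Choose $i\le k$ and a sign such that $z=\rho(e_{k+1}\pm b_{k+1}e_i)$ satisfies $\langle a,z\rangle=-\rho b_{k+1}A$, and put $\tilde u=(1-\mu)u'+\mu z\in Q_{k+1}$. By (11), $s\le3\rho A$. Hence
$$
\langle a,x-\tilde u\rangle\ge s+\mu\rho\eta A\ge s\Big(1+\frac\mu{6T}\Big)\ge s\exp\Big(\frac{\mu}{7T}\Big). \tag{12}
$$

It remains to compare the weights $\lambda_x$. We work on the ball of radius $R=3\rho/2$ centered at $0$. The map from coordinates to the sphere is $1$-Lipschitz. So $\alpha$ is $\sqrt K$-Lipschitz in $u$, and $\alpha\le2\sqrt KR\le1$. For $0<\alpha\le1$,
$$
|(\log\chi)'(\alpha)|=\frac{2\alpha-\sin2\alpha}{\alpha\sin2\alpha}\le\frac{4\alpha^3/3}{\alpha^2\sin2}\le\frac{3\alpha}2 .
$$
Thus $\log\chi(\alpha)$ is $3KR$-Lipschitz in $u$. Since $B(x,u)\ge3/4$, the function $\log B(x,\cdot)$ is $\frac43KR$-Lipschitz. Therefore $\log\lambda_x$ is $\frac{13}2K\rho$-Lipschitz. As $\|\tilde u-u\|\le3\rho\mu$, we obtain
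$$
\lambda_x(\tilde u)\ge\lambda_x(u)\exp(-20K\rho^2\mu)\ge\lambda_x(u)\exp\Big(-\frac\mu{7T}\Big).
$$
Multiplying by (12) gives $G(\tilde u)\ge G(u)$. $\square$

### 5.3 The optimal rate

**Theorem 5.2.** *Let $L,D>0$, $|K|D^2<\pi^2$, $T\ge1$ and $n\ge2T+1$. Let $V(T)$ denote the right-hand side of (1). Then*
$$
\frac{V(T)}{5600}\le\mathcal E(T)\le4800^2\,V(T).
$$
*The upper bound holds in every dimension.*

*Proof.* Proposition 2.1 gives $\mathcal E(T)\le2LD^2/T$. If $K>0$ and $T\ge4800$, Theorem 4.6 gives $\mathcal E(T)\le4800^2L/(KT^2)$. For $T<4800$, the same bound follows from Proposition 2.1 and $D^2<\pi^2/K$.

For the lower bound, take $f=\frac L4\operatorname{dist}^2(0,\cdot)$, a unit vector $e_1$, and $x_{\rm in}=\rho e_1$. On the ball $\|u\|\le3\rho/2$ we have
$$
0.9\|u\|\le\operatorname{dist}(0,u)\le1.1\|u\| .
$$
There, the Hessian of $\frac12\operatorname{dist}^2(0,\cdot)$ has the eigenvalues $1$ and $\chi(\alpha)$, with $\alpha=\sqrt{|K|}\operatorname{dist}(0,u)\le0.55$. Both lie in $(0,2]$. Hence Assumptions 1 and 2 hold for each of the sets $Q_k$ and $Q^+$.

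Fix a method. We choose the remaining vectors while it runs. At its $k$th call $(x^k,a^k)$, we choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k,a^1,\dots,a^k$, which is possible because $n\ge2T+1$. We then return a maximizer of $G$ over $Q_{k+1}$.

We claim that $x^k\in Q_k$ for all $k$. Suppose that this holds for the earlier calls. Apply Lemma 5.1 to these calls, with any orthonormal completion of $e_1,\dots,e_k$ whose new vectors are orthogonal to $a^1,\dots,a^{k-1}$. It shows that all earlier answers are correct for $\mathcal X=Q_k$. The method must use feasible base points on that instance, so $x^k\in Q_k$.

By Lemma 5.1 again, all the answers are correct both for $\mathcal X=Q_{T+1}$ and for $\mathcal X=Q^+$. The output $\hat x$ is the same on the two instances, and feasibility on the first forces $\hat x\in Q_{T+1}$. By (11) and the Cauchy–Schwarz inequality, $\|\hat x\|^2\ge\rho^2/(4(T+1))$. On the second instance $f^*=0$, and so
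$$
f(\hat x)-f^*\ge\frac{0.81\,L\rho^2}{16(T+1)}\ge\frac{L\rho^2}{40T}\ge\frac{V(T)}{5600}.\qquad\square
$$

*Remark.* The hard objective is a squared distance that is known to the method. Thus neither strong convexity of $f$ nor additional gradients improve (1). It also follows that the spherical subproblem is much weaker than a projection: approximating a single projection to objective error $\epsilon$ can require $\Omega(\epsilon^{-1/2})$ subproblems.

## 6 Other retractions and manifolds

Following [12], we now replace $\operatorname{Log}_x$ in (3) by the local inverse of a retraction. Assumptions 1 and 2 are unchanged. On the unit sphere, consider
$$
R_x(d)=\frac{\beta(\|d\|)\,x+d}{\big\|\beta(\|d\|)\,x+d\big\|},
$$
where $\beta$ is smooth and even near $0$, and $\beta(0)=1$. All these retractions agree with the exponential map to second order. The standard examples are as follows.

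| Retraction | $\beta(r)$ | $\beta''(0)$ |
|---|---|---|
| Exponential | $r\cot r$ | $-2/3$ |
| Orthographic | $\sqrt{1-r^2}$ | $-1$ |
| Cayley | $1-r^2/4$ | $-1/2$ |
| Normalization (polar) | $1$ | $0$ |

**Theorem 6.1.** *There is $D_0\in(0,\pi)$, depending only on $\beta$, such that the following statements hold for $D\le D_0$:*

1. *If $\beta''(0)<0$, a feasible point with error at most $\epsilon$ can be found with at most $C_\beta\big(1+(f(x_{\rm in})-f^*)/L+\sqrt{L/\epsilon}\big)$ subproblems, where $C_\beta$ depends only on $\beta$.*
2. *If $\beta$ is nondecreasing on some interval $[0,r_0)$, then $\mathcal E(T)\ge LD^2/(4000T)$ whenever $n\ge2T+1$.*

*Proof.* For small $r=\|d\|$, the distance from $x$ to $R_x(d)$ is $\alpha(r)=\arctan(r/\beta(r))$. This function is strictly increasing on some interval $[0,r_1]$ with $r_1<\pi$. We shrink $r_1$ as needed below, and then take $D_0<\alpha(r_1)$.

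For the first statement, put $q(d)=\beta(\|d\|)$ and $\mathcal S_o=R_o^{-1}(\mathcal X)$. Then (4) holds for $\|d\|<r_1$. Choose $r_1$ so that, on this ball,
$$
\tfrac25\le q\le1,\qquad0<q(d)-\langle\nabla q(d),d\rangle\le2,\qquad\nabla^2q\preceq\tfrac12\beta''(0)\operatorname{id}.
$$
In the proof of Lemma 4.1 we then have $I/J\ge|\beta''(0)|\,\|d-d_v\|^2/8$. So Lemmas 4.1 and 4.2 hold with $\kappa=\min\{|\beta''(0)|/8,\ 1/(2\pi^2)\}$.

Lemma 4.3 holds with $d^*=R_o^{-1}(x^*)$, because the concavity of $\arctan$ gives $\frac25\alpha(r)\le\arctan r\le\alpha(r)$. Lemma 4.4 does not involve the subproblem. Hence Proposition 4.5 holds for Algorithm 1 with this $\kappa$ and with $R_o^{-1}$ in Step 3.

Start Algorithm 2 at $o=x_{\rm in}$. At most $1+8(f(x_{\rm in})-f^*)/L$ stages use $\delta_0$, and the other stages are counted as in Theorem 4.6.

For the second statement, take $r_1<r_0$. We have $R_x^{-1}(u)=(r/\alpha)\operatorname{Log}_xu$ with $r=\beta(r)\tan\alpha$. So (10) holds for $R_x^{-1}$ with $\chi(\alpha(r))=\beta(r)$, and this $\chi$ is nondecreasing. The case $\eta=0$ of Lemma 5.1 therefore applies with $K=1$ and $\rho=D/10$. The proof of Theorem 5.2 then gives the lower bound $L\rho^2/(40T)$. $\square$

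*Remark.* The lower bound for $K=0$ also holds on any manifold that has injectivity radius at least $D$ and contains a totally geodesic flat ball of dimension $2T+1$ and radius $D/2$. Indeed, for subsets of this ball, (3) is the Euclidean subproblem. One example is given by the diagonal matrices among the positive definite matrices of order at least $2T+1$, with the affine-invariant metric. So there is no dimension-free acceleration for general convex sets on that manifold.

## 7 Conclusion and future works

We determined the optimal rate of deterministic Riemannian CG methods in constant curvature, simultaneously in $T$, $L$, $D$ and $K$, for $|K|D^2<\pi^2$. On spheres, the rate changes from $1/T$ to $1/T^2$ after about $1/(KD^2)$ subproblems, with no assumption on the feasible set beyond convexity. In Euclidean and hyperbolic spaces of high dimension it remains $1/T$. We also showed that two retractions that agree to second order can have different optimal rates.

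Our bounds count exact solutions of (3), whose cost depends on the set. The lower bounds apply to the composite problems of [12], which include (2), but the upper bound does not cover an additional nonsmooth term $g$. That case is open, because the optimal value of the composite subproblem no longer controls its linear part. It would also be interesting to know whether acceleration persists under variable positive curvature, and whether randomized methods can improve on (1).
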